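# Trading Particles for Jumps in Hessian-Guided Perturbed Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian-guided perturbed Wasserstein gradient flow (PWGF) interrupts a gradient flow of probability measures with Gaussian jumps. Existing particle approximation bounds count every jump as a source of error. We ask whether jumps can instead replace particles, and we determine the exchange rate. For smooth nonconvex objectives, tracking the population up to time $T$ with $L$ prescribed jumps requires, in the worst case,
$$\exp\Theta\big(\min\{T,\;T^{3/2}/L\}+R\sqrt T\big)$$
particles, up to factors polynomial in $T$. Here $R$ bounds the ratio of the spatial Hessian to the gradient norm, as in the convergence theory of PWGF. The lower bound holds for every deterministic schedule and every coupling. The upper bound assumes nothing about the path. It rests on a coupling in which interaction errors grow exponentially in the jump spacing times the path length, however negative the interaction curvature. Poisson jump times remove the first term using $O(T)$ jumps. Driving both systems with one Gaussian vector, as in earlier work, can require $\exp(cT^{3/4})$ particles where polynomially many suffice.

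## 1 Introduction

We consider the minimization of a nonconvex functional $F$ on $\mathcal P_2(\mathbb R^d)$ by the Wasserstein gradient flow
$$\partial_t\mu_t=\nabla\cdot\big(\mu_t\nabla_WF(\mu_t)\big).$$
To leave saddle points, Yamamoto, Kim and Suzuki (2025) push the measure along a Gaussian vector field whose covariance is the square of the integral Hessian of $F$. An implementation replaces $\mu_t$ by $N$ interacting particles. Grönwall's inequality justifies this up to time $T$ when $N\ge e^{CT}$.

Kawata, Nitanda and Suzuki (2026) reach horizons polynomial in $N$ for a bounded number of prescribed jumps. They assume that the path accumulates little negative curvature and that the error is not concentrated on a few particles. In their estimate, each jump multiplies the old error and adds a new one. This suggests that jumps should be rationed. However, a jump randomizes exactly the directions in which the interaction amplifies errors. This leads to our question:

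> *Can additional jumps reduce the number of particles that PWGF needs, and at what exchange rate?*

**Contributions.**

1. **Tracking controlled by path length.** With jumps at most $h$ apart, the integral Hessian amplifies errors by at most $e^{Ch(1+\ell_T)}$, where $\ell_T$ is the length of the path (Theorem 3.1). Its eigenvalues may be negative throughout, and every particle is tracked.

2. **The exchange rate.** We determine the logarithm of the worst-case particle count up to constant factors and an additive $O(\log T)$ (Theorem 3.2). Under the spatial-Hessian condition of Yamamoto et al., jumps extend the worst-case horizon from $\log N$ to $(\log N)^2$, and no further. When the first variation is convex in space, polynomially many particles suffice exactly when $L$ is at least of order $T^{3/2}/\log T$.

3. **The roles of the clock and the coupling.** In the latter case, $O(T)$ jumps suffice if their times are Poisson (Proposition 3.3). The coupling of Kawata et al. cannot attain the optimal rate (Proposition 4.3).

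**Relation to prior work.** We take the dynamics and the reference particles from Kawata et al. (2026), whose comparison follows Sznitman (1991). For two-layer networks, Glasgow, Wu and Bruna (2025) pass logarithmic time under stability conditions. Glasgow and Bruna (2026) obtain uniform bounds when the square root of the excess loss is integrable. In both works the integral Hessian is positive semidefinite, whereas here it is indefinite.

Absorbing an error by shifting the noise is the asymptotic coupling method (Hairer, 2002). Shirikyan (2015) constructs such shifts from observability inequalities. Cardaliaguet and Jourdain (2026) use Girsanov's theorem with additive common noise to prove propagation of chaos on fixed horizons. Our observability inequality uses the logarithmic convexity method of Agmon and Nirenberg (1967). The new points are that the Hessian-guided covariance satisfies such an inequality without any nondegeneracy, and that the resulting exponent is optimal.

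**Scope.** We assume globally bounded derivatives, while Kawata et al. allow polynomially growing features. We optimize the dependence on $T$ and $L$, and make no attempt to optimize the power of $N$ in the error. The coupling is a proof device and does not alter either algorithm.

## 2 Population and particle PWGF

### 2.1 The two dynamics

Let $\phi$ map $\mathbb R^d$ to a separable Hilbert space $\mathsf E$, and let
$$F(\nu)=\int V\,d\nu+G(m_\nu),\qquad m_\nu=\int\phi\,d\nu .$$
Write $\Psi(x):\mathbb R^d\to\mathsf E$ for the derivative of $\phi$, and put
$$A=\nabla^2G,\qquad b(m,x)=\nabla V(x)+\Psi(x)^*\nabla G(m),\qquad D(m,x)=\nabla_xb(m,x).$$
Then $\nabla_WF(\nu,x)=b(m_\nu,x)$. The *spatial Hessian* is $D$, and the *integral Hessian* has kernel $\Psi(x)^*A(m_\nu)\Psi(y)$. The square of the latter on $L^2(\nu)$ has kernel
$$\Psi(x)^*A(m_\nu)\Sigma_\nu A(m_\nu)\Psi(y),\qquad \Sigma_\nu=\int\Psi\Psi^*\,d\nu .$$
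The Hessian-guided field can therefore be written as
$$\xi_\nu(x;z)=\Psi(x)^*A(m_\nu)\Sigma_\nu^{1/2}z,$$
where the *input* $z$ has independent standard normal coordinates in a basis of $\mathsf E$.

A *schedule* consists of times $0<t_1<\dots<t_L<T$ and amplitudes $\eta_k\ge0$. Put $t_0=0$, $t_{L+1}=T$ and $h=\max_k(t_{k+1}-t_k)$. The population $\mu_t$ follows the gradient flow between jumps. At $t_k$ it is pushed forward by $\mathrm{Id}+\eta_k\xi_{\mu_{t_k-}}(\cdot\,;z_k)$, with independent inputs $z_k$. The particles $X_t^1,\dots,X_t^N$ start from an i.i.d. sample of $\mu_0$ and obey the same rules with their empirical measure $\rho_{X_t}$ in place of $\mu_t$.

### 2.2 Reference particles and couplings

The reference particles $Y_t^i$ start from an i.i.d. sample of $\mu_0$ that is independent of the population inputs. They are moved by the population drift and jumps. Given the inputs, they are i.i.d. with law $\mu_t$.

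A *coupling* is any joint law of $(X,Y,\mu)$ with $X_0=Y_0$ under which $X$ and $(Y,\mu)$ have the laws just described. Thus every coupling preserves the conditional independence of the reference particles.

On $(\mathbb R^d)^N$ we use the Hilbert norm $\|x\|^2=N^{-1}\sum_i|x^i|^2$ and the norm $|x|_\infty=\max_i|x^i|$. The tracking error is
$$\Delta_t=X_t-Y_t,\qquad r_t=\|\Delta_t\| .$$

## 3 Length-driven tracking theory

All objectives satisfy Assumption 5.1, which bounds their derivatives by a constant $K$. Constants $c,C>0$ depend only on $K$.

### 3.1 The length exponent

Write $b_t=b(m_{\mu_t},\cdot)$ and $D_t^i=D(m_{\mu_t},Y_t^i)$. Define
$$\ell_T=\int_0^T\Big(\|b_t\|_{L^2(\mu_t)}+\|b_t\|_{L^2(\rho_{Y_t})}\Big)dt,\qquad \beta_t=\max_i\lambda_{\max}\Big(\tfrac h2(D_t^i)^2-D_t^i\Big)_+,$$
and
$$\Lambda_T=h(1+\ell_T)+\int_0^T\beta_t\,dt .$$
The term $\beta_t$ vanishes when $0\preceq D_t^i\preceq 2/h$ for all $i$. The integral Hessian does not appear in $\Lambda_T$.

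**Theorem 3.1 (Tracking in terms of path length).** *There is $C_0=C_0(K)$ with the following property. Let $T,L\ge1$, and let all amplitudes equal $\eta\in(0,1/(L+T)]$. If $\Lambda\ge0$, $p\in(0,1)$ and*
$$N\ge\big(e^{\Lambda}/(\eta p)\big)^{C_0},$$
*then some coupling satisfies*
$$\mathbb P\Big(\Lambda_T\le\Lambda\ \text{ and }\ \sup_{t\le T}|\Delta_t|_\infty>N^{-1/5}\Big)\le p .$$
*If $V=0$ and $|\nabla G|\le K$, this also holds with $|\Delta_t|_\infty$ replaced by its maximum with $|F(\rho_{X_t})-F(\mu_t)|$.*

The total amplitude $L\eta$ is at most one. The gain therefore comes from dividing a fixed perturbation budget among many jumps.

### 3.2 Main theorem

Fix $K$ larger than a sufficiently large absolute constant, and let $R\in[0,1]$. Let $\mathcal F_R$ consist of all pairs $(F,\mu_0)$, in all dimensions, that satisfy Assumption 5.1, $F(\mu_0)-\inf F\le K$, and
$$\|D(m_\nu,x)\|\le R\,\|\nabla_WF(\nu)\|_{L^2(\nu)}\qquad(\nu\in\mathcal P_2,\ x\in\operatorname{supp}\nu).\tag{1}$$
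Condition (1) is Assumption 2 of Yamamoto et al. (2025). The larger class $\mathcal F_R^+$ requires only $D(m_\nu,x)\succeq-R\|\nabla_WF(\nu)\|_{L^2(\nu)}$ in its place. Thus $\mathcal F_0^+$ describes first variations that are convex in $x$. It contains the variance-plus-cosine model of Kawata et al. when $K$ is large enough.

Say that a coupling *tracks* if
$$\mathbb P\Big(\sup_{t\le T}r_t\le1/T\Big)\ge\tfrac34 .$$
For a class $\mathcal F$, let $N^*(\mathcal F;T,L)$ be the least $N_0$ for which some deterministic schedule with at most $L$ jumps has this property: every member of $\mathcal F$ admits a tracking coupling for every $N\ge N_0$.

**Theorem 3.2 (The exchange rate).** *Let*
$$\Phi=\min\{T,\;T^{3/2}/L\}+R\sqrt T .$$
*For all $T\ge C$ and $L\ge0$,*
$$c\,\Phi-C\log T\ \le\ \log N^*(\mathcal F_R;T,L)\ \le\ C\,\Phi+C\log T .$$
*For $\mathcal F_R^+$, the lower bound holds for all $L$ and the upper bound holds for $L\ge KT$. Equally spaced jumps, or none if $L<\sqrt T$, attain the upper bound.*

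**Jumps buy particles at an exponential rate.** The first $\sqrt T$ jumps do not change the order of $\log N^*$. After that, $\log N^*$ is inversely proportional to $L$ until it reaches order $R\sqrt T+\log T$. In this range, $N$ particles and $L$ jumps give a worst-case horizon
$$T\asymp(L\log N)^{2/3}.$$

The first term of $\Phi$ arises because negative curvature can be placed between prescribed jumps. Random times prevent this.

**Proposition 3.3 (Poisson jump times).** *Let $(F,\mu_0)\in\mathcal F_R^+$, $T\ge C$ and $L=\lceil8K^3T\rceil$. Let both systems jump, with amplitude $1/(L+T)$, at the first $L$ rings of a common independent Poisson clock of rate $4K^3$. If $\log N\ge C(R\sqrt T+\log T)$, then some coupling tracks.*

## 4 Three hard landscapes

Each example descends a slope of size $T^{-1/2}$ for time $T$, so its objective decreases by only $O(1)$. Throughout this section $T$ is large, and $o(1)$ refers to $T\to\infty$. The proofs are in Appendix B.

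**Proposition 4.1 (Ridges between the jumps).** *Fix a schedule with at most $L$ jumps and arbitrary amplitudes, and put $n=\max\{2L,\lceil\sqrt T\rceil\}$. There is $(F,\mu_0)\in\mathcal F_0$ with $d=2$ such that, whenever*
$$T^3\le N\le\exp\big(T^{3/2}/(4n)\big),$$
*every coupling has $\sup_{t\le T}r_t>1/T$ with probability $1-o(1)$.*

**Proposition 4.2 (Spatial curvature that no jump sees).** *For $R\in(0,1]$ there is $(F,\mu_0)\in\mathcal F_R$ with $d=3$ such that, for every schedule, every coupling and every odd $N\le e^{R\sqrt T/8}-1$, we have $\sup_{t\le T}r_t\ge1$ almost surely.*

These two propositions give the lower bound of Theorem 3.2. The next one shows that the upper bound needs a new coupling.

**Proposition 4.3 (A shared Gaussian vector is suboptimal).** *There is $(F,\mu_0)\in\mathcal F_0$ with $d=5$ and the following property. Use $L\in[\sqrt T,T^2]$ equally spaced jumps of amplitude at most $1/L$. Whenever $T^3\le N\le\exp(cT^{3/4})$, the population-first coupling of Kawata et al. has $\sup_{t\le T}r_t>1/T$ with probability $1-o(1)$.*

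For $L=\lceil T^{3/2}\rceil$ and $\eta=1/(L+T)$, the same two processes admit a tracking coupling as soon as $N\ge T^C$.

## 5 Technical assumptions and proof outline

### 5.1 Smoothness

**Assumption 5.1.** The maps $V,\phi,G$ are $C^2$, and $K\ge1$. The maps $\Psi$, $A$ and $D$ are bounded by $K$ and $K$-Lipschitz. Here $\Psi$ is measured in Hilbert–Schmidt norm, and $A,D$ in operator norm. Moreover $\operatorname{Var}(\mu_0)\le K$.

The drift is then globally Lipschitz, so both dynamics are well posed.

### 5.2 Outline

Let $\mathsf H_t$ and $\mathsf D_t$ be the integral and spatial Hessians sampled at the reference particles. To first order,
$$\dot\Delta=-(\mathsf H_t+\mathsf D_t)\Delta .$$

**A jump acts as a control.** Its covariance is the square of the integral Hessian. Shifting its input by a vector of norm at most $\|u\|/\eta$ therefore moves the particles by approximately $\mathsf H_{t_k}u$. A small shift barely changes the law of the input.

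**The control removes the current curvature.** By duality, only adjoint solutions starting near $\ker\mathsf H_{t_k}$ matter. Their Rayleigh quotient for $\mathsf H_t$ starts near zero. Since Hessians are symmetric, it can decrease only through the variation of $\mathsf H_t$ or the action of $\mathsf D_t$. The variation is bounded by the distance travelled, which gives the exponent $h\ell_T$. Energy dissipation gives $\ell_T=O(\sqrt T)$, and hence $T^{3/2}/L$.

**The control must predict the next interval.** That interval depends on the jump itself. We reveal almost all of the Gaussian input first, compute the control, and shift the small independent remainder.

## 6 Conclusion

Frequent small Hessian-guided jumps make PWGF easier to approximate by particles. For prescribed schedules, Theorem 3.2 gives the worst-case gain up to constants in the exponent.

**Limitations and open directions.** The hard instances depend on $T$, and the first also depends on the schedule. We do not determine the optimal exponent for $\mathcal F_R^+$ with $\sqrt T\ll L\ll T$, or for random schedules with $o(T)$ jumps. We also do not know whether $3/4$ is the exact exponent in Proposition 4.3.

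## Appendix A. A comparison argument with shifted inputs

We use two operator inequalities. For bounded $S,S'$, with $|S|=(S^*S)^{1/2}$, and for positive $P,P'$,
$$\big\||S|-|S'|\big\|_{\rm HS}\le\sqrt2\,\|S-S'\|_{\rm HS},\qquad \|P^{1/2}-P'^{1/2}\|_{\rm op}\le\|P-P'\|_{\rm op}^{1/2}.\tag{2}$$
The first is due to Araki and Yamagami (1981). For the second, see Bhatia (1997, Section X.1).

### A.1 One control per interval

**Lemma A.1.** *Let $\mathsf H_t,\mathsf D_t$, $t\in[0,h']$, be symmetric operators on a finite-dimensional Hilbert space, with $h'\le h$, $\mathsf H$ Lipschitz and $\mathsf D$ continuous. Let $U$ be the propagator of $\dot x=-(\mathsf H_t+\mathsf D_t)x$ over this interval. For a symmetric operator $\mathsf B$, put*
$$\alpha=h\|\mathsf H_0-\mathsf B\|+\int_0^{h'}\Big[h\|\dot{\mathsf H}_t\|+\lambda_{\max}\big(\tfrac h2\mathsf D_t^2-\mathsf D_t\big)_+\Big]dt .$$
*For every $y$ and every $\gamma\in(0,\frac12]$ there is $u$ with*
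$$\|u\|\le h\sqrt{2/\gamma}\,\|y\|,\qquad \|U(y+\mathsf Bu)\|\le e^{\alpha+\gamma}\|y\| .$$

*Proof.* **Step 1: an observability inequality.** Let $\dot w=(\mathsf H+\mathsf D)w$ with $\|w_0\|=1$. Then $w_{h'}=(U^{-1})^*w_0$. Put $v=w/\|w\|$, $Q=\langle v,\mathsf Hv\rangle$ and $\pi=\mathsf Hv-Qv$. Since $\pi\perp v$ and $\dot v\perp v$,
$$\dot Q=\langle v,\dot{\mathsf H}v\rangle+2\|\pi\|^2+2\langle\pi,\mathsf Dv\rangle\ge-\|\dot{\mathsf H}\|-\tfrac12\|\mathsf Dv\|^2 .$$
Also $Q_0\ge-\|\mathsf Bw_0\|-\|\mathsf H_0-\mathsf B\|$ and $\frac d{dt}\log\|w\|=Q+\langle v,\mathsf Dv\rangle$. Integrating twice gives
$$\log\|w_{h'}\|\ge-h\|\mathsf Bw_0\|-\alpha .$$
Consequently,
$$e^{2\alpha}\|w_{h'}\|^2\ge1-2h\|\mathsf Bw_0\|\ge1-\gamma-\frac{h^2}\gamma\|\mathsf Bw_0\|^2 .$$
As $w_0$ is arbitrary,
$$\mathsf M:=e^{2\alpha}U^{-1}(U^{-1})^*+\frac{h^2}\gamma\mathsf B^2\succeq(1-\gamma)I .$$

**Step 2: duality.** Take $w=\mathsf M^{-1}y$ and $u=-(h^2/\gamma)\mathsf Bw$. Then $U(y+\mathsf Bu)=e^{2\alpha}(U^{-1})^*w$, so
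$$e^{-2\alpha}\|U(y+\mathsf Bu)\|^2+\frac\gamma{h^2}\|u\|^2=\langle w,\mathsf Mw\rangle\le\frac{\|y\|^2}{1-\gamma}.$$
Both claims follow from $(1-\gamma)^{-1}\le\min\{2,e^{2\gamma}\}$. ∎

### A.2 Proof of Theorem 3.1

We may assume $h\le\Lambda$, since otherwise the event is empty. Put $\Xi=e^\Lambda/(\eta p)\ge2$. Each of $L$, $T$, $e^h$ and $1/h$ is at most $\Xi$.

Write $a\lesssim a'$ if $a\le\Xi^Ca'$. Only finitely many exponents $C$ occur below, and we choose $C_0$ so that every such factor is at most $N^{0.001}$. Set
$$\epsilon=N^{-0.24},\qquad\theta=N^{-0.22},\qquad\delta=N^{-0.2},\qquad s=N^{-0.1}.$$

For a configuration $X$, write $m_X,\Sigma_X$ for $m_{\rho_X},\Sigma_{\rho_X}$. Define $S_X:\mathsf E\to(\mathbb R^d)^N$ by $(S_Xe)^i=\Psi(X^i)^*e$. Then
$$|S_X|=\Sigma_X^{1/2},\qquad\|S_X-S_Y\|_{\rm HS}\le K\|X-Y\| .$$
Put
$$\mathsf H_t=S_{Y_t}A(m_{\mu_t})S_{Y_t}^*,\qquad\mathsf D_t=\operatorname{diag}(D_t^i),\qquad\Gamma=\sup_{t\le T}|m_{Y_t}-m_{\mu_t}| .$$
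In formulas for the $k$th jump, $X,Y,\mu$ are evaluated at $t_k-$, and $x_k=\Delta_{t_k-}$.

**Step 1: construct the shifted system.** Take independent inputs $z_k',z_k''$, independent of the initial sample, and put
$$\bar z_k=\sqrt{1-s^2}\,z_k',\qquad z_k=\bar z_k+sz_k'' .$$
Let $\mathcal A_k$ be generated by the sample and by $z_j',z_j''$ for $j<k$. Drive the population by $z_k$ and the particles by $z_k+v_k$, with $v_k$ defined as follows.

Let $S_X=W\Sigma_X^{1/2}$ be the polar decomposition, and set $v_k=W^*u_k/\eta$. Then
$$\Delta_{t_k}=y_k(z_k)+\mathsf B_ku_k,\qquad\mathsf B_k=S_XA(m_X)S_X^*,$$
where
$$y_k(z)=x_k+\eta\big[S_XA(m_X)\Sigma_X^{1/2}-S_YA(m_\mu)\Sigma_\mu^{1/2}\big]z .$$
Let $U_k(z)$ be the propagator of $-(\mathsf H+\mathsf D)$ over $[t_k,t_{k+1})$ when the $k$th population input is $z$. Put
$$\Theta_k(z,u)=U_k(z)\big(y_k(z)+\mathsf B_ku\big).$$
Choose $u_k$ as the least-norm minimizer of $\|\Theta_k(\bar z_k,u)\|$ over $\|u\|\le\theta$. It is determined by $\mathcal A_k$ and $z_k'$.

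**Step 2: restore the particle law.** The shift replaces $z_k''$ by $z_k''+v_k/s$. Here $|v_k|\le\theta/\eta$, and $v_k$ is fixed before $z_k''$ is drawn. By the Cameron–Martin formula and the chain rule, given the sample, the shifted inputs have relative entropy at most $L\theta^2/(2\eta^2s^2)$ with respect to standard inputs.

By Pinsker's inequality, their total variation distance is $\lesssim N^{-0.12}$, and hence at most $p/2$. On an enlarged space there are therefore standard inputs, independent of the sample, that equal $(z_k+v_k)_k$ with probability at least $1-p/2$. Driving the particles with them gives a coupling. It remains to analyze the shifted system.

**Step 3: a good event.** With the convention $0/0=0$, define
$$g_k(z)=|\Sigma_\mu^{1/2}z|+\frac{|(\Sigma_X^{1/2}-\Sigma_Y^{1/2})z|}{\|x_k\|},\qquad e_k(z)=\big|S_XA(m_X)(\Sigma_Y^{1/2}-\Sigma_\mu^{1/2})z\big|_\infty .$$
Since $|m_X-m_\mu|\le K\|x_k\|+\Gamma$,
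$$|y_k^i(z)-x_k^i|\le C\eta\,g_k(z)\big(|x_k^i|+\|x_k\|+\Gamma\big)+\eta\,e_k(z).\tag{3}$$

Let $z\in\{z_k,z_k''\}$, which is independent of $\mathcal A_k$. By (2), conditionally on $\mathcal A_k$, the variable $g_k(z)$ is a sum of norms of two centered Gaussian vectors with second moments at most $2K^2$. Hence $\mathbb E[e^{g_k(z)}\mid\mathcal A_k]\le C$. Write $g_k=g_k(z_k)$. As $(1+h)\eta\le1$, Jensen's inequality gives
$$\mathbb E\exp\Big((1+h)\eta\sum_kg_k\Big)\le C^{1+h}.$$

Conditional independence of the $Y^i$ gives $\mathbb E\|\Sigma_Y-\Sigma_\mu\|_{\rm HS}\le K^2/\sqrt N$. The Gaussian maximal inequality and (2) then give
$$\mathbb E\,e_k(z)\le C\sqrt{\log N}\,N^{-1/4}\le C\epsilon .$$

Given the population inputs, the initial value, time derivative and jumps of $m_{Y_t}-m_{\mu_t}$ are centered i.i.d. averages. Summing their expected norms yields
$$\mathbb E[\Gamma\mid(z_k)_k]\le\frac C{\sqrt N}\Big(1+\int_0^T\|b_t\|_{L^2(\mu_t)}dt+J\Big),\qquad J=\eta\sum_k|\Sigma_\mu^{1/2}z_k| .\tag{4}$$
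Here $\mathbb EJ^2\le K^2$. The event that the integral is at most $\Lambda/h$ depends only on the population inputs and contains $\{\Lambda_T\le\Lambda\}$.

Apply Markov's inequality and a union bound. On $\{\Lambda_T\le\Lambda\}$, outside an event of probability $p/2$,
$$\exp\Big((1+h)\eta\sum_kg_k\Big)\lesssim1,\qquad g_k(z)\lesssim1,\qquad e_k(z)+\Gamma\lesssim\epsilon\tag{5}$$
for all $k$ and $z\in\{z_k,z_k''\}$. Fix such an outcome.

**Step 4: the error just before each jump.** Let $\tau=T\wedge\inf\{t:|\Delta_t|_\infty>\delta\}$. Before $\tau$,
$$m_{X_t}-m_{\mu_t}=S_{Y_t}^*\Delta_t+O(\delta^2+\Gamma).$$
Taylor expansion of $b$ therefore gives, between jumps,
$$\big|\dot\Delta_t+(\mathsf H_t+\mathsf D_t)\Delta_t\big|_\infty\le C(\delta^2+\Gamma)\lesssim\epsilon .\tag{6}$$
Every propagator within one interval has norm at most $e^{Ch}\lesssim1$. In particular, $\|x_1\|\lesssim\epsilon$ if $t_1\le\tau$.

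Suppose $t_k\le\tau$. Replacing $z_k$ by $\bar z_k$ moves each population point by at most $K^2\eta s\,g_k(z_k'')\lesssim s$. By Grönwall's inequality, the displacement remains $\lesssim s$ until $t_{k+1}$. The Lipschitz bounds on the Hessians give $\|U_k(z_k)-U_k(\bar z_k)\|\lesssim s$. Also
$$y_k(z_k)-y_k(\bar z_k)=s\big(y_k(z_k'')-x_k\big).$$
With (3) and (5), these facts imply
$$\sup_{\|u\|\le\theta}\|\Theta_k(z_k,u)-\Theta_k(\bar z_k,u)\|\lesssim s\delta\le\epsilon .\tag{7}$$

Apply Lemma A.1 on the actual interval with $\mathsf B=\mathsf B_k$, $y=y_k(z_k)$ and $\gamma=1/(2L)$. Call its exponent $\alpha_k$. We have
$$\|\mathsf H_{t_k}-\mathsf B_k\|\le C(\eta g_k+\delta+\Gamma),\qquad\|\dot{\mathsf H}_t\|\le C\big(\|b_t\|_{L^2(\mu_t)}+\|b_t\|_{L^2(\rho_{Y_t})}\big).$$
Since $hL(\delta+\Gamma)\le1$, it follows that
$$\sum_{k:\,t_k\le\tau}\alpha_k\le C\Big(1+\Lambda+h\eta\sum_kg_k\Big).\tag{8}$$

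The control supplied by the lemma lies in the ball $\|u\|\le\theta$ provided that
$$2h\sqrt L\,\|y_k(z_k)\|\le\theta .\tag{9}$$
In that case, (7) shows that $u_k$ performs as well up to an error $\lesssim\epsilon$. If also $t_{k+1}\le\tau$, then (3), (6) and Duhamel's formula give
$$\|x_{k+1}\|\le\exp\Big(\alpha_k+\frac1{2L}+C\eta g_k\Big)\|x_k\|+\Xi^C\epsilon .$$
By (5) and (8), the product of all these multipliers is $\lesssim1$. So if (9) holds before index $k$, then $\|x_k\|\lesssim\epsilon$, with an exponent independent of $k$. By (3), $\|y_k(z_k)\|\lesssim\epsilon$, which gives (9) at index $k$. By induction, both bounds hold whenever $t_k\le\tau$.

**Step 5: exclude the exit.** Since $\|u_k\|\le\theta$, Step 4 and (6) give $\|\Delta_t\|\lesssim\theta$ on $[0,\tau]$, including a possible jump at $\tau$.

Both $\mathsf H_t$ and $\mathsf B_k$ have norm at most $K^3$ from $\|\cdot\|$ to $|\cdot|_\infty$. Moreover $-D_t^i\preceq\beta_t$. Thus (6) and (3) give
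$$\frac d{dt}|\Delta_t^i|\le\beta_t|\Delta_t^i|+\Xi^C\theta,\qquad|\Delta_{t_k}^i|\le(1+C\eta g_k)|x_k^i|+\Xi^C\theta .$$
Using $\int_0^T\beta_t\,dt\le\Lambda$ and (5), we obtain $|\Delta_t|_\infty\lesssim\theta$, and hence $|\Delta_t|_\infty\le\delta/2$, on $[0,\tau]$. By right continuity, no exit occurs.

If $V=0$ and $|\nabla G|\le K$, the objective gap is at most $K(Kr_t+\Gamma)\lesssim\theta$, and hence at most $\delta$. ∎

### A.3 The upper bound in Theorem 3.2

**Step 1: bound the dissipation.** Suppose all amplitudes equal $\eta\le1/L$. The map $Z\mapsto F(\operatorname{Law}Z)$ has a $C$-Lipschitz gradient on $L^2$. One gradient step shows that $\|\nabla_WF\|^2\le C(F-\inf F)$. Hence $\sqrt{F-\inf F}$ is $C$-Lipschitz on $L^2$.

This quantity decreases along the flow, and the total jump displacement is at most $K^2J$. It therefore stays below $C(1+J)$, and the jumps raise $F$ by at most $C(1+J)J$ in total. Consequently,
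$$\mathcal E:=\int_0^T\|b_t\|_{L^2(\mu_t)}^2dt\le C(1+J)^2,\qquad\mathbb E\,\mathcal E\le C .\tag{10}$$
The same integral with $\rho_{Y_t}$ in place of $\mu_t$ has the same expectation. With probability at least $7/8$ both are at most $C$, and then $\ell_T\le C\sqrt T$.

**Step 2: choose the schedule.** If $L<\sqrt T$, use no jumps. Grönwall's inequality gives $\sup_tr_t\le e^{CT}\Gamma$. By (4) and $\mathcal E\le K$, any $N\ge e^{CT}$ suffices.

Otherwise, use $L'=\min\{L,\lceil T^2\rceil\}$ equally spaced jumps with $\eta=1/(L'+T)$. Put $a_t=R\|b_t\|_{L^2(\mu_t)}$.

- In $\mathcal F_R$, we have $\beta_t\le a_t+ha_t^2/2$.
- In $\mathcal F_R^+$ with $L\ge KT$, we have $h\le1/K$. Nonnegative eigenvalues of $D_t^i$ then contribute nothing, and $\beta_t\le2a_t$.

In both cases $\Lambda_T\le C(h+R)\sqrt T$ with probability at least $7/8$, and $h\sqrt T\le T^{3/2}/L+1$. Apply Theorem 3.1 with $p=1/8$, taking also $N\ge T^5$. ∎

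### A.4 Proof of Proposition 3.3

Take $\Xi=Te^{R\sqrt T}$. Repeat Steps 1–3 of Section A.2 conditionally on the clock, with the control
$$u_k=-\frac1{2K^3}\operatorname{sign}(\mathsf H_{t_k-})\,x_k\,\mathbf 1_{\{\|x_k\|\le\theta\}} .$$
In Step 3, replace $1+h$ by $1$ and $\{\Lambda_T\le\Lambda\}$ by $\{\mathcal E\le C\}$. Use (10) and choose the constants large. With probability at least $0.8$, the clock rings fewer than $L$ times, the inputs agree as in Step 2, $\mathcal E\le C$, and the modified (5) holds.

Let $\tau$ now be the first time that $|\Delta_t|_\infty>\delta$ or $\|\Delta_t\|>\theta$, capped at $T$. Put
$$Z_t=\|\Delta_t\|^2+N^{-0.46},\qquad q_t=\frac{\langle\Delta_t,|\mathsf H_t|\Delta_t\rangle}{K^3Z_t}\in[0,1].$$
Note that $\epsilon\le N^{-0.01}\sqrt{Z_t}$. Before $\tau$, (6) gives
$$\dot Z_t\le\big(2K^3q_t+2a_t+1/T\big)Z_t .$$

At a jump $t_k\le\tau$, we have $\|\mathsf B_k-\mathsf H_{t_k-}\|\le C(\delta+\Gamma)$. By (3), $\Delta_{t_k}$ differs from $\big(I-|\mathsf H_{t_k-}|/(2K^3)\big)x_k$ by at most $C\eta g_k\|x_k\|+\Xi^C\epsilon$ in norm. Therefore
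$$Z_{t_k}\le(1-q_{t_k-}/2)\,e^{C\eta g_k+1/L}Z_{t_k-}.$$

The clock has rate $4K^3$, so
$$\exp\Big(2K^3\int_0^tq_{t'}\,dt'\Big)\prod_{\text{rings }t'\le t}(1-q_{t'-}/2)$$
is a positive martingale of mean one. It stays below $20$ with probability at least $0.95$.

On the intersection of the two events, $Z_t\lesssim N^{-0.46}$, so $\|\Delta_t\|\le\theta/2$ on $[0,\tau]$. Step 5 of Section A.2, with $a_t$ in place of $\beta_t$, gives $|\Delta_t|_\infty\le\delta/2$. Neither exit occurs. ∎

## Appendix B. Construction of the hard landscapes

Put $\sigma=T^{-1/2}$. Fix a smooth compactly supported $\chi$ with $\chi(x)=-x$ on $[-3,3]$.

If $F(\nu)=f(\int x\,d\nu)$, then $D=0$ and each cloud moves by translations. Its mean follows $-\nabla f$ and jumps by $\eta_k\nabla^2f\,z$. Write $\bar X_t,\bar Y_t,m_t$ for the three means. Then
$$\bar Y_t-m_t=\bar X_0-m_0,\qquad r_t=\big|(\bar X_t-m_t)-(\bar X_0-m_0)\big| .\tag{11}$$

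### B.1 Proof of Proposition 4.1

**Step 1: place the ridges.** Let $\lambda=\sqrt T/n\le1$. If the range of $N$ is nonempty, then $\lambda\ge12(\log T)/T$. Let $\mathcal J$ be the set of $j\in\{0,\dots,n-1\}$ for which $(jT/n,(j+1)T/n)$ contains no jump. Then $|\mathcal J|\ge n/2$.

Choose a smooth $\vartheta\ge0$ supported in $[1/3,2/3]$ with integral one. Choose a smooth compactly supported $\psi$ equal to $y^2/2$ on $[-1,1]$. Set
$$f(x,y)=\chi(\sigma x)-\lambda^3\psi(y/\lambda)\sum_{j\in\mathcal J}\vartheta(x/\lambda-j),\qquad\mu_0=N(0,I_2).$$
The $C^3$ norm of $f$ is bounded by an absolute constant, so this instance lies in $\mathcal F_0$.

At each jump time, $\sigma t_k$ is at distance at least $\lambda/3$ from the $x$-supports of all the ridges. The Hessian vanishes there, so $m_t=(\sigma t,0)$.

**Step 2: follow the particle mean.** Write $\bar X_t=(x_t,y_t)$. With probability $1-o(1)$,
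$$|x_0|\le1/T,\qquad1/N\le|y_0|\le1/T .$$
Suppose that $|y_t|\le3/T$ on $[0,T]$. Between jumps,
$$\dot x=\sigma+O(T^{-2}),\qquad\dot y=\lambda y\sum_{j\in\mathcal J}\vartheta(x/\lambda-j).$$
By induction over the jumps, $|x_t-\sigma t|\le C/T<\lambda/3$, and every particle jump vanishes too. Thus $x_t$ crosses every ridge at speed at most $2\sigma$, which gives
$$\log\frac{|y_T|}{|y_0|}\ge\frac n2\cdot\frac{\lambda^2}{2\sigma}=\frac{T^{3/2}}{4n}.$$
Then $|y_T|\ge1$, a contradiction. Hence $|y_t|>3/T$ at some time, and (11) gives $r_t>1/T$. ∎

### B.2 Proof of Proposition 4.2

**Step 1: define the objective.** Choose a smooth $\omega:\mathbb R\to(0,1]$ that equals $1$ on $[-3,3]$ and $e^{-|x|}$ for large $|x|$. Then $|\omega'|\le C\omega$. Use coordinates $(x,y,w)$, write $\bar x=\int x\,d\nu$, and set
$$F(\nu)=-\int_0^{\sigma\bar x}\omega+\frac{R\sigma}4\,\omega(\sigma\bar x)\Big[\int\cos y\,d\nu+\int\sin y\,d\nu\int\sin w\,d\nu\Big].$$
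The features are $x,\cos y,\sin y,\sin w$. Cutting off the bracket outside the range of the last three moments gives Assumption 5.1, and $F$ is bounded.

For large $T$, the $x$-component of the gradient has modulus at least $\sigma\omega(\sigma\bar x)/2$. The spatial Hessian has norm at most $R\sigma\omega(\sigma\bar x)/2$. So (1) holds. Let $\mu_0$ be uniform on the two points $(0,0,\pm\pi/2)$.

**Step 2: solve the dynamics.** While $|\sigma\bar x|<3$, every nonzero entry of the integral Hessian kernel contains a factor $\cos w$ evaluated at one of its two arguments. The $w$-velocity contains this factor too. Hence $w$ stays at $\pm\pi/2$, all jumps vanish on both clouds, and $\dot x=\sigma$.

The common $y$-coordinate solves
$$\dot y=\frac{R\sigma}4(\sin y-\bar s\cos y),\qquad\bar s=\int\sin w\,d\nu .$$
For the population, $\bar s=0$ and $y\equiv0$. For odd $N$, the particles have $|\bar s|\ge1/N$. Their coordinate therefore satisfies
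$$\frac d{dt}|y|\ge\frac{R\sigma}8\Big(|y|+\frac1N\Big)\qquad\text{while }|y|\le1 .$$
It reaches modulus one by time $T$ when $N\le e^{R\sqrt T/8}-1$. ∎

### B.3 Proof of Proposition 4.3

We embed an angle-doubling attractor, in the manner of the solenoid of Smale (1967), in a slowly descending gradient flow.

**Step 1: a periodic potential that doubles angles.** Let $w=(w_1,w_2)\in\mathbb C^2=\mathbb R^4$. For small $\kappa>0$, use the coordinates $(u,v)=(w_1,w_2/\kappa^2)$. Put
$$q(u)=u^2/|u|^2,\qquad\mathcal U=\{\tfrac12\le|u|\le\tfrac32,\ |v|\le1\}.$$

First run the gradient flow of $-\kappa\langle w_2,q(w_1)\rangle$ for unit time, where the inner product is real. With $\tilde v=w_2/\kappa$, it reads
$$\dot u=\kappa^2q'(u)^\top\tilde v,\qquad\dot{\tilde v}=q(u),\qquad\tilde v(0)=\kappa v,$$
where $q'$ is the real Jacobian. Then apply the linear map $(w_1,w_2)\mapsto(w_2/\kappa,\kappa^3w_1)$. As $\kappa\to0$, the composition converges to $(u,v)\mapsto(q(u),0)$ in $C^1$ near $\mathcal U$.

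The linear map has positive real determinant. Every such matrix is a finite product of symmetric positive definite matrices (Ballantine, 1968), and each factor is the time-one gradient flow of a quadratic. Concatenate these flows with smooth time profiles, and cut off the potentials away from the trajectories.

This gives a smooth $P(s,w)$ that is $1$-periodic in $s$, compactly supported in $w$, and zero for $s$ within $1/4$ of an integer. Near $\mathcal U$, the period map of $dw/ds=-\nabla_wP$ is the composition above.

**Step 2: make the flow autonomous.** For a large constant $M$, define $\lambda$ by $M\lambda^2=\sigma$, and set
$$f(x,y)=\chi(\sigma x)+\lambda^3P\big(x/(M\lambda),\,y/\lambda\big).$$
Its $C^3$ norm is bounded independently of $T$. In the variables $s=x/(M\lambda)$ and $w=y/\lambda$, with rescaled time $\lambda t$, the flow is
$$\dot s=1-M^{-2}\partial_sP,\qquad\dot w=-\nabla_wP .$$
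Let $\mu_0$ be centered at $s=0$, $(u,v)=(1,0)$. Make it standard Gaussian, in the original scale, in the direction of $\operatorname{Im}w_1$, and deterministic in the other directions.

For this objective, the coupling of Kawata et al. translates the particles by $\eta A(\bar X)\zeta_k$ and the population by $\eta|A(m)|Q\zeta_k$. Here $A=\nabla^2f$, $\zeta_k\sim N(0,I_5)$, and $Q$ is an orthogonal matrix with $A(\bar Y)=|A(\bar Y)|Q$.

Let $E$ be the rescaled difference of the particle and population means, and let $E_0$ be its initial value. Since $\|A\|\le C\lambda$, each rescaled jump has size at most $C\eta|\zeta_k|$. By (2) and (11), the two jumps differ by at most $C\eta|\zeta_k|(|E|+|E_0|)$.

With probability $1-o(1)$, all $|\zeta_k|$ are at most $\log T$. On every rescaled time interval of length two, we then have
$$\sum\eta|\zeta_k|\le C\big(L^{-1}+T^{-3/4}\big)\log T=o(1).$$
By Grönwall's inequality, the jumps in such an interval move each trajectory by $o(1)$. They change the final difference by $o(1)(|E|+|E_0|)$, with $E$ evaluated at the start of the interval.

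**Step 3: iterate the doubling.** Observe both means when the population has $s=j$, for $j=0,1,\dots$. Successive observations are $1+O(M^{-2})+o(1)$ apart in rescaled time. Choose $\kappa$ small, then $M$ large, then $T$ large. The flow without jumps over such a duration is then as close as we wish to
$$(s,u,v)\mapsto(s+1,q(u),0)$$
in $C^1$ near $\{j\}\times\mathcal U$. In particular, the population returns to $\mathcal U$ at every observation.

Let $a_j$ be the angular distance between the two $u$-coordinates. Let $a_j'$ be the sum of the distances in $s$, $|u|$ and $v$. With probability $1-o(1)$,
$$a_0'\le a_0,\qquad1/N\le a_0=o(1),\qquad|\bar X_0-m_0|\le1/T .$$
The limiting map doubles the angular distance and does not increase the other distances. Hence there is $c_0>0$ such that, while $\max\{a_j',a_0\}\le a_j\le c_0$,
$$a_{j+1}\ge2a_j-\tfrac14(a_j+a_j'),\qquad a_{j+1}'\le a_j'+\tfrac14(a_j+a_j').$$
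These inequalities give $a_{j+1}'\le\frac32a_j\le a_{j+1}$, so the induction continues until $a_j>c_0$.

There are at least $\lambda T/2\asymp T^{3/4}$ observations before time $T$. If $N\le\exp(cT^{3/4})$ with $c$ small, then $a_j>c_0$ at one of them. At that time $|\bar X_t-m_t|\ge c\lambda$, and (11) gives $r_t\ge c\lambda-1/T>1/T$. ∎
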